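Claude

*Autonomous unpublished manuscript*

PAPER

# Teachability of Simple Deterministic Grammars and Deterministic Pushdown Automata

**SUMMARY** We prove that all simple deterministic grammars are teachable in polynomial examples, which answers a question of Tajima. Both the teacher and the learner are deterministic and run in polynomial time. For a stack uniform target the output can be made stack uniform. We then treat deterministic pushdown automata with any number of states. For a polynomial time learner with a fixed polynomial advice, linearly many examples suffice, and a class is teachable exactly when its inequivalent members differ on short words. Finally, we show that stack uniform grammars need exponential time to learn from membership, equivalence and superset queries with stack uniform hypotheses. Thus their strict teachability cannot be derived from such a query algorithm, and the query theorem from which it was first deduced fails for unbounded alphabets.

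***key words:*** *teachability, characteristic sample, simple deterministic language, deterministic pushdown automaton, thickness*

## 1. Introduction

In the teaching model of Goldman and Mathias [5], a teacher selects labelled examples and an adversary adds further correct ones. The learner must recover the target from the union. A class is semi-poly T/L-teachable if small teaching sets and a polynomial time learner exist. It is polynomially T/L-teachable if the teacher is efficient too. De la Higuera [7] studied a closely related model for grammars and showed that it requires inequivalent grammars to differ on a short word.

A simple deterministic grammar (SDG) may generate only exponentially long words. Tajima [14] therefore lets the polynomials depend on the thickness of the grammar, and calls the resulting notion teachability in polynomial examples. His teachability theorem [14, Theorem 26] concerns stack uniform SDGs. It is deduced from a query algorithm [14, Theorem 19], and no bound on the teacher's time is proved. The case of all SDGs is left open there.

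This paper has three results.

1. All SDGs are teachable in polynomial examples, by a polynomial time teacher (Theorem 11). For a stack uniform target, the learner can return a stack uniform grammar with no more nonterminals than the target (Theorem 13).
2. Every deterministic pushdown automaton (DPDA) can be taught with linearly many examples. For every efficiently recognizable class of DPDAs or of unambiguous grammars, de la Higuera's necessary condition is also sufficient (Theorem 16, Corollary 17). In this result the learner is nonuniform and the teacher's time is unrestricted.
3. Query learning with stack uniform hypotheses takes time $2^{\Omega(|\Sigma|)}$, even with superset queries (Theorem 18). This refutes the time bound in [14], which is polynomial in $|\Sigma|$. None of our proofs relies on that bound.

The closest earlier algorithms for all SDGs use queries. Ishizaka [9] uses general context-free grammars as hypotheses. Tajima et al. [15] obtain SDGs from a representative sample and membership queries. Their queries depend on the sample, which the adversary can change in the teaching model.

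We borrow several ideas. Our factorization is the prime decomposition studied by Bastien et al. [2], and Lemma 8 is Ishizaka's test. Short separating words for SDGs are due to Wakatsuki and Tomita [16]. We prove the version we need by unique decomposition, in the manner of [8]. Section 5 adapts randomized halving [11], the use of hashing in exact learning [4], and algebraic fingerprints [3]. Parekh and Honavar [12] observed that examples can carry descriptions. Section 6 follows Angluin's method of approximate fingerprints [1].

## 2. Preliminaries

Words over an ordered alphabet $\Sigma$ are compared first by length and then lexicographically. "Least" refers to this order.

An SDG $G=(N,\Sigma,P,S)$ has rules $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, at most one for each pair $(A,a)$. We assume that every nonterminal is reachable and derives a word, and we put $n=|N|$. The language derived from $\alpha\in N^*$ is $L(\alpha)$. The *thickness* $\tau$ is the maximum, over all rules, of the length of a shortest word derived from the right side.

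The grammar is *stack uniform* (an suSDG) if there is a *parameter vector* $(n_a)_{a\in\Sigma}$ with $|\beta|=n_a$ in every rule $A\to a\beta$. Put $h(a)=n_a-1$ and extend $h$ additively to words. A leftmost derivation from one nonterminal has $1+h(x)$ nonterminals left after producing $x$. Hence

$$h(w)=-1\quad\text{and}\quad h(x)\ge0\tag{1}$$

for every $w\in L(A)$ and every proper prefix $x$ of $w$.

**Definition 1:** A *sample* of $L$ is a finite set $E$ of words, each labelled by its membership in $L$. Its size is $\|E\|=\sum_{w\in E}(|w|+1)$. A learner receives $\Sigma$ and a sample. A sample $T$ is a *teaching set* for $L$ if the learner returns a representation of $L$ on every sample $E\supseteq T$ of $L$.

A class of SDGs is *teachable in polynomial examples* if some polynomial time learner with outputs in the class has, for each member, a teaching set of size polynomial in its size and thickness.

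A *prefix set* is a nonempty language in which no word is a proper prefix of another. For a prefix set $K$, let $\mu(K)$ be its least word, and let $\|K\|=|\mu(K)|$ be its *norm*. Put $x^{-1}K=\{v\mid xv\in K\}$. The following facts are immediate.

- A product $KK'$ of prefix sets is a prefix set. Its words factor uniquely, and $\mu(KK')=\mu(K)\mu(K')$.
- If $x^{-1}K$ is nonempty, it is a prefix set, and $x^{-1}(KK')=(x^{-1}K)K'$.
- The *cost* $|x|+\|x^{-1}K\|-\|K\|$ of $x$ in $K$ is nonnegative. Thus one letter lowers the norm by at most one. Prefixes of $\mu(K)$ have cost zero.

The cost is infinite when the quotient is empty.

Every $L(\alpha)$ is a prefix set, and we write $\mu(\alpha)$ and $\|\alpha\|$ for its least word and norm. A nonempty quotient $x^{-1}L(\alpha)$ equals $L(\alpha/x)$, where $\alpha/x$ is the string of nonterminals left when the leftmost derivation has produced $x$. A finite cost of a single letter in $L(\alpha)$ is less than $\tau$.

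## 3. Separating and Factoring Simple Deterministic Languages

**Definition 2:** For prefix sets and $j\ge0$, write $K\equiv_jK'$ if they have the same norm and the same words of length at most $\|K\|+j$. We write $\alpha\equiv_j\beta$ for $L(\alpha)\equiv_jL(\beta)$.

**Lemma 3:** The following hold for prefix sets.

(a) The relation $\equiv_j$ is preserved by products.

(b) If $K\equiv_jK'$ and $x$ has cost $c\le j$ in $K$, then $x^{-1}K\equiv_{j-c}x^{-1}K'$.

(c) If $XK\equiv_jYK$, then $X\equiv_jY$. In particular, $XK=YK$ implies $X=Y$.

(d) Suppose $XK\equiv_jYK'$ and $\|X\|\ge\|Y\|$. Then $\mu(Y)$ is a prefix of $\mu(X)$, and $Q=\mu(Y)^{-1}X$ satisfies $QK\equiv_jK'$ and $X\equiv_jYQ$.

**Proof:** If a word of a product is at most $j$ longer than the norm, so is each of its factors. This gives (a). For (b), the quotients agree up to length $\|K\|+j-|x|=\|x^{-1}K\|+j-c$.

In (c) the norms of $X$ and $Y$ agree. Take $x\in X$ with $|x|\le\|X\|+j$. Then $x\mu(K)=yz$ with $y\in Y$ and $z\in K$. Since $|z|\ge\|K\|$, the word $y$ is a prefix of $x$. By symmetry $y$ has a prefix in $X$, so $x=y\in Y$. The converse is symmetric.

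In (d) the two products have the same least word, which gives the first claim. Part (b) gives $QK\equiv_jK'$. Hence $YQK\equiv_jYK'\equiv_jXK$, and (c) applies. □

**Lemma 4:** If $L(\alpha)\ne L(\beta)$, they differ on a word of length at most $\min(\|\alpha\|,\|\beta\|)+(n-1)\tau$. Equality can be decided, and such a word found, in time polynomial in $n,|\Sigma|,\tau,|\alpha\beta|$. Reachability of the nonterminals is not needed.

**Proof:** Order $N$ by nondecreasing norm. Let $D_j$ be the set of nonterminals that are $\equiv_j$-equivalent to a string of earlier nonterminals. These sets decrease with $j$, and $|D_0|<n$. So $D_j=D_{j+\tau}$ for some $j\le(n-1)\tau$.

For this $j$, every string is $\equiv_{j+\tau}$-equivalent to a string over $N-D_j$. Two $\equiv_j$-equivalent strings over $N-D_j$ are identical. Indeed, if their first symbols differed, Lemma 3(d) would put the later one in $D_j$, and equal first symbols cancel by Lemma 3(b). Thus $\equiv_j$ and $\equiv_{j+\tau}$ coincide on $N^*$.

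Finite letter costs are below $\tau$. By Lemma 3(b), $\equiv_j$-equivalent strings therefore admit the same first letters, and their quotients are again $\equiv_j$-equivalent. Induction on word length shows that they generate the same language. This proves the length bound.

It remains to compute $\equiv_j$ for all $j\le(n-1)\tau$. Strings of different norms are inequivalent. For nonempty strings of equal norm we have two rules.

1. Let $B$ be no later than $A$. Then $A\alpha'\equiv_jB\beta'$ iff $\mu(B)$ is a prefix of $\mu(A)$ and, for $\gamma=A/\mu(B)$, both $A\equiv_jB\gamma$ and $\gamma\alpha'\equiv_j\beta'$ hold.
2. We have $\alpha\equiv_j\beta$ iff every letter $a$ of cost $c\le j$ on one side has the same cost on the other side and satisfies $\alpha/a\equiv_{j-c}\beta/a$.

Rule 1 lowers the norm. It reduces a test to at most $\|\alpha\|$ tests of *basic pairs* $(A,B\gamma)$ with $\|A\|\le\|\alpha\|$. There are at most $n^2$ basic pairs. Tabulate them by increasing $j$, and then by increasing norm, using rule 2 followed by rule 1. Only earlier entries are needed, because a letter of positive cost lowers $j$ and a letter of cost zero lowers the norm.

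For unequal norms, the shorter least word separates the languages. Otherwise follow a letter that violates rule 2. If its two costs differ, finish with the least word of the quotient on the cheaper side. If they agree, continue with the two quotients. Each such step lowers the sum of the norm and $j$ by one. □

**Definition 5:** Let $K$ be a prefix set and $1\le k\le\|K\|$. Every word of $K$ has a shortest prefix $x$ with $\|x^{-1}K\|=\|K\|-k$. These prefixes form a prefix set $K[k]$ of norm $k$. It contains the prefix $y$ of $\mu(K)$ of length $k$.

We call $k$ a *cut* of $K$ if $x^{-1}K=y^{-1}K$ for all $x\in K[k]$, or equivalently if $K=K[k]\,(y^{-1}K)$. The number $\|K\|$ is always a cut. For the least cut $k$, put $\operatorname{head}(K)=K[k]$. The sequence $\operatorname{dec}(K)$ is $\operatorname{head}(K)$ followed by $\operatorname{dec}(y^{-1}K)$, where $\operatorname{dec}(\{\varepsilon\})$ is empty. Its product is $K$.

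**Lemma 6:** We have $\operatorname{dec}(KK')=\operatorname{dec}(K)\operatorname{dec}(K')$. Every member of $\operatorname{dec}(L(\alpha))$ equals $\operatorname{head}(L(A))$ for some $A\in N$.

**Proof:** Norms add under products, so

$$(KK')[k]=\begin{cases}K[k]&\text{if }k\le\|K\|,\\ K\cdot K'[k-\|K\|]&\text{otherwise.}\end{cases}\tag{2}$$

By Lemma 3(c), a number $k\le\|K\|$ is a cut of $KK'$ iff it is a cut of $K$. Thus $\operatorname{head}(KK')=\operatorname{head}(K)$ for $K\ne\{\varepsilon\}$. Both claims follow by induction on the norm, since every nonempty quotient of $L(\alpha)$ has the form $L(\gamma)$. □

**Lemma 7:** In time polynomial in $n,|\Sigma|,\tau$, the grammar $G$ can be extended to an SDG $G'$ with nonterminals $A_k$ ($A\in N$, $1\le k\le\|A\|$) such that $L(A_k)=L(A)[k]$. It has at most $n\tau$ nonterminals and thickness at most $\tau$.

**Proof:** Identify $A_{\|A\|}$ with $A$. For $0\le i\le\|\beta\|$, let $\beta'$ be the longest prefix of $\beta$ of norm at most $i$. Put $\beta[i]=\beta'$ if $\|\beta'\|=i$. Otherwise put $\beta[i]=\beta'B_{i-\|\beta'\|}$, where $B$ is the next symbol of $\beta$. For each rule $A\to a\beta$, take the rules

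$$A_k\to a\,\beta[\,\|\beta\|-\|A\|+k\,].$$

The index is the amount by which the norm still has to fall after $a$. Equation (2) and induction on word length give $L(A_k)=L(A)[k]$. The thickness bound holds because $\|\beta[i]\|=i\le\|\beta\|$. □

**Lemma 8** (after Ishizaka [9]): Let $X,Y$ be prefix sets and $t=\mu(Y)$. Then $x\in X$ iff $xt\in XY$ and no proper prefix $x'$ of $x$ has $x't\in XY$. Moreover, $xt\in XY$ implies that $x$ has a prefix in $X$.

**Proof:** If $xt=x'z$ with $x'\in X$ and $z\in Y$, then $|z|\ge|t|$, so $x'$ is a prefix of $x$. The equivalence follows because $Xt\subseteq XY$ and $X$ is a prefix set. □

## 4. Teachability of Simple Deterministic Grammars

Let $L=L(G)$ and $L_u=u^{-1}L$. If a sample has no positive example, the learner returns a grammar without rules. This also handles the empty language. Otherwise it consults its sample $E$ in three ways.

- The *completion* $m(u)$ is the least $v$ such that $uv$ is a positive example. It is undefined if there is none.
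- Say that $E$ *separates* $u$ from $u'$ if it contains $us$ and $u's$ with opposite labels for some $s$. Let $y$ be the prefix of $m(u)$ of length $k$. We call $k$ *refuted at* $u$ if there is a positive example $uz$ such that $E$ separates $ux$ from $uy$ for every prefix $x$ of $z$.
- Triples $(u,y,t)$ and $(u',y',t')$ are *distinguished* if some word $x$ has two properties. The words $uxt$ and $u'xt'$ occur in $E$ with opposite labels. For every proper prefix $x'$ of $x$, both $ux't$ and $u'x't'$ are negative examples.

The learner is shown in Fig. 1. Its nonterminals are the stored triples and a start symbol.

```
Procedure Split(u, j)
begin
  π := the empty string
  while |m(u)| > j do begin
    let k ≥ 1 be the least number not refuted at u
    write m(u) = yt with |y| = k
    if (u,y,t) is distinguished from all stored triples
      then store it
    append to π the first stored triple
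      that is not distinguished from (u,y,t)
    u := uy
  end
  return π
end

Learner
begin
  X0 π0 := Split(ε, 0), where X0 is the first symbol
  for each stored triple X = (u,y,t), in order of storage, do
    for each a ∈ Σ such that m(ua) is defined do
      add the rule X → a Split(ua, |t|)
  for each rule X0 → aπ do add the rule S0 → a π π0
  output the grammar with start symbol S0
end
```

**Fig. 1** The learner for SDGs.

The learner runs in polynomial time on every sample of $L$. The number $|m(u)|$ is never refuted, since all words of $L$ have quotient $\{\varepsilon\}$. Each triple is determined by a prefix $u$ of a positive example and is not distinguished from itself. So at most $\|E\|$ triples are stored. Each test is a search through factors of the examples.

The *ideal run* is the run of Fig. 1 with the following answers. The completion is $\mu(L_u)$, and is undefined if $L_u=\emptyset$. A number is refuted iff it is not a cut of $L_u$. A triple $(u,y,t)$ stands for $\operatorname{head}(L_u)$, and two triples are distinguished iff they stand for different languages. This run depends only on $L$.

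**Lemma 9:** The ideal run stores at most $n$ triples and outputs an SDG for $L$. The body of the while loop is executed at most $(n|\Sigma|+1)\tau$ times. Every prefix $u$ considered with $L_u\ne\emptyset$ satisfies $|u|+\|L_u\|\le(n+1)\tau$.

**Proof:** There are at most $n$ heads by Lemma 6. The first call returns $\operatorname{dec}(L)$.

Let a stored triple $(u,y,t)$ stand for $X$. Then $L_u=XY$ with $t=\mu(Y)$, and $L_{ua}=(a^{-1}X)Y$. If this is nonempty, Lemma 6 shows that $\mathrm{Split}(ua,|t|)$ returns $\operatorname{dec}(a^{-1}X)$. By induction on word length, every triple generates the head for which it stands. Hence the start symbol generates $L$.

The head $X$ is a left factor of some $L(A)$, so $\|a^{-1}X\|\le\|A/a\|<\tau$. Also $\|L\|\le\tau$. Each call therefore makes at most $\tau$ iterations.

The quantity $|u|+\|L_u\|$ is constant within a call, and is at most $\tau$ in the first call. It grows by less than $\tau$ from a stored $u$ to $ua$. Induction on the order of storage gives the last bound. □

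**Lemma 10:** There is a sample $T$ such that the run on every sample $E\supseteq T$ of $L$ is the ideal run. It has $O(|\Sigma|n^2\tau^3(n+\tau))$ words, each of length $O(n\tau^2)$. It can be computed from $G$ in time polynomial in $n,|\Sigma|,\tau$.

**Proof:** We follow the ideal run and add labelled words that force each answer, given that the earlier answers were ideal.

*Completions.* If $L_u\ne\emptyset$, add $u\mu(L_u)$. No correct example gives a smaller completion. If $L_u=\emptyset$, no correct example gives any completion.

*Cuts.* A cut is never refuted, because every $z\in L_u$ then has a prefix $x$ with $L_{ux}=L_{uy}$.

Now let $k$ be smaller than the least cut, and write $S/u=A\alpha$. Then $k<\|A\|$, and $L_u[k]=L(A_k)$ by (2). So the strings $A\alpha$ and $A_k(S/uy)$ generate different languages in $G'$. Lemma 4 gives a separating word of length at most $\|L_u\|+n\tau^2$. Every word of either language has a prefix in $L_u[k]$. Thus the separating word is $xs$, where $x\in L_u[k]$ and $s$ lies in exactly one of $L_{ux}$ and $L_{uy}$.

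Put $z=x\mu(L_{ux})$, and add $uz$, $uxs$ and $uys$. Let $x'\ne x$ be a prefix of $z$. The norm of $L_{ux'}$ is larger than $\|L_{uy}\|$ if $|x'|<|x|$, and smaller otherwise. So the shorter word $s'$ among $\mu(L_{ux'})$ and $\mu(L_{uy})$ lies in exactly one of these languages. Add $ux's'$ and $uys'$. These $O(n\tau^2)$ examples refute $k$.

*Comparisons.* Let $(u,y,t)$ and $(u',y',t')$ stand for $X$ and $X'$. By Lemma 8, a word that distinguishes the triples lies in exactly one of $X,X'$. Hence equal heads are never distinguished.

If $X\ne X'$, Lemma 4 applied to $G'$ gives a separating word of length $O(n\tau^2)$. Let $x$ be its shortest prefix in $X\cup X'$. Since both are prefix sets, $x$ lies in exactly one of them. Add $ux't$ and $u'x't'$ for all prefixes $x'$ of $x$, including $x$. By Lemma 8, these $O(n\tau^2)$ examples distinguish the triples.

Each iteration needs at most $\tau$ refutations and $n$ comparisons, so Lemma 9 gives the bounds. Lemmas 4 and 7 compute all the ideal answers and all these words in polynomial time. □

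**Theorem 11:** The class of all SDGs is teachable in polynomial examples. The teacher is deterministic and runs in time polynomial in the size and thickness of the target. The learner is deterministic and runs in time polynomial in its input. On every sample containing the teaching set it returns the same SDG, which depends only on the target language and has at most $n+1$ nonterminals.

**Proof:** Combine Lemmas 9 and 10. □

The consistency requirement of [7] can also be met. If the output misclassifies an example, return instead the SDG given by the prefix tree of the positive examples.

**Example 12:** Let $L=\{ac,bd\}$, with both words given as positive examples. Then $m(\varepsilon)=ac$. The negative examples $c$, $bc$ and $bdc$ separate every prefix of $bd$ from $a$. They refute $k=1$, so the learner does not split $L$. For $L=\{ac,bc\}$, no correct examples refute $k=1$, and the decomposition is $\{a,b\},\{c\}$.

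**Theorem 13:** The class of suSDGs is teachable in polynomial examples by a deterministic polynomial time teacher and learner. On every sample containing the teaching set, the output is an suSDG with at most $n$ nonterminals.

**Proof:** The teacher adds two labelled words to $T$. One has length $n+\tau$. The other contains each letter $a$ exactly $n_a$ times, where $n_a=0$ for unused letters.

The learner first runs Fig. 1. It then tries the letter counts of each example as a parameter vector. For a triple $X=(u,y,t)$ put $h(X)=h(y)$, and extend $h$ additively.

An attempt builds a grammar whose nonterminals are strings of triples, starting from $X_0\pi_0$. For a nonterminal $X\pi$ and a rule $X\to a\rho$, divide $\rho\pi$ into blocks by repeatedly removing the shortest prefix with $h=-1$. Abandon the attempt unless exactly $n_a$ blocks exhaust the string. Otherwise these blocks form the right side of the $a$-rule of $X\pi$. Also abandon the attempt if the number of nonterminals, or the length of one, exceeds $\|E\|$. The learner outputs a completed attempt with the fewest nonterminals.

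Every completed attempt is stack uniform. By induction on word length, each of its nonterminals generates the product of its heads. So it generates $L$, whichever example supplied the vector.

For the teacher's vector, each nonterminal is $\operatorname{dec}(L(A))$ for some $A\in N$. This is true at the start. If $A\to aB_1\cdots B_{n_a}$ is a rule, Lemma 6 gives

$$\rho\pi=\operatorname{dec}(L(B_1))\cdots\operatorname{dec}(L(B_{n_a})).$$

By (1), these factors are exactly the blocks. This attempt therefore completes with at most $n$ nonterminals, each of length at most $\tau$. □

## 5. Teachability of Deterministic Pushdown Automata

Let $R$ be a polynomial time recognizable set of binary descriptions of DPDAs, or of unambiguous context-free grammars. The automata may have $\varepsilon$-moves. Each description lists its alphabet, which has at least two letters. Let $\kappa(r)\ge|r|$ be an integer computable in polynomial time, such as the size, or the size plus the thickness.

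Let $\operatorname{sep}(k)$ be the least $l$ such that any two inequivalent members of $R$, over the same alphabet and with $\kappa\le k$, differ on a word of length at most $l$.

A learner *with advice* receives an additional string of polynomial length that depends only on the size of its input. In particular, the advice is independent of the target and may be known to the adversary.

We use the standard polynomial time conversion of a DPDA or an unambiguous grammar into an unambiguous grammar in Chomsky normal form, with the empty word treated separately [6].

**Lemma 14:** With advice depending only on $m$, the following takes time polynomial in $m$. Given $r,r'\in R$ over one alphabet and $l$, with $|r|,|r'|,l\le m$, find the least word of length at most $l$ on which they differ, or report that there is none.

**Proof:** Take variables $\xi_{i,a}$ indexed by positions and letters. For a word $u$ and $j\le l$, put

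$$F_{r,u,j}=\sum_w\prod_{i=1}^{j}\xi_{i,w_i},$$

where $w$ ranges over the words of $L(r)$ of length $j$ that begin with $u$. The polynomial $F_{r,u,j}-F_{r',u,j}$ is nonzero iff the languages differ on such a word.

There are $2^{O(m^2)}$ of these differences. A nonzero polynomial of degree at most $m$ vanishes with probability at most $m/B$ when its variables are drawn independently from $\{1,\ldots,B\}$ [13]. Hence one assignment of $O(m^2)$-bit integers keeps all nonzero differences nonzero. This is the advice.

By unambiguity, the CYK recurrence with sums and products evaluates $F_{r,u,j}$ in polynomial time. Letters conflicting with $u$ receive weight zero. Find the first length with a nonzero difference, and then determine the least word letter by letter. □

We next define a search for a target $L\subseteq\Sigma^*$. It has levels $q=1,2,4,\ldots$, and level $q$ uses integer functions $g_{q,i}$ for $1\le i\le t_q=70(q+1)$. The level starts with the set $V_0$ of all $r\in R$ over $\Sigma$ with $\kappa(r)\le q$. As soon as the current set is empty, the search passes to level $2q$. Otherwise step $i$ is as follows.

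1. Let $r_i$ minimize $g_{q,i}$ on $V_{i-1}$, with ties broken by the least description.
2. If $L(r_i)=L$, stop. Otherwise let $w_i$ be the least word on which they differ.
3. Let $V_i$ consist of the members of $V_0$ that agree with $L$ on all words up to and including $w_i$.

Within a level the words $w_i$ increase, and $V_i\subseteq V_{i-1}-\{r_i\}$.

**Lemma 15:** There are functions $g_{q,i}$, each specified by $O(q)$ bits and computable from them in polynomial time, such that for every $\Sigma$ and $L$, level $q$ ends within $t_q$ steps.

**Proof:** Identify the descriptions of length at most $q$ with distinct integers below $2^{q+1}$. Fix a prime $p$ between $2^{q+1}$ and $2^{q+2}$. Put $g_{q,i}(r)=(c_ir+d_i)\bmod p$, with all $c_i,d_i$ independent and uniform modulo $p$. The values of each function are uniform and pairwise independent.

Suppose that, for some $L$, the level has not ended after $t_q$ steps. Take $r^*\in V_{t_q}$. It agrees with $L$ through $w_{t_q}$, so these steps are identical for the target $L(r^*)$. It therefore suffices to consider the fewer than $2^{q+1}$ targets $L(r^*)$ with $\kappa(r^*)\le q$.

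Fix such a target, condition on the earlier steps, and write $V=V_{i-1}$. Sort $V$ by the least word of disagreement with the target, placing the correct descriptions last. Let $Z$ consist of the first $\lfloor|V|/16\rfloor$ members. If $r_i\notin Z$, the search either stops or discards both $Z$ and $r_i$. In the second case $|V_i|\le\frac{15}{16}|V|$.

If $|V|<16$, then $Z$ is empty. Otherwise put $\theta=\lceil4p/|V|\rceil$. The expected number $\lambda$ of members of $V$ with value below $\theta$ lies in $[4,5]$. If $r_i\in Z$, then either a member of $Z$ has value below $\theta$, or no member of $V$ has. The union bound and Chebyshev's inequality give

$$\Pr[r_i\in Z]\le\frac{\lambda}{16}+\frac1\lambda\le\frac9{16}<\frac23.$$

Let $Y_i=|V_i|$ if the search has not stopped by step $i$, and $Y_i=0$ otherwise. We have shown $\mathbb E[Y_i]\le\frac{47}{48}\mathbb E[Y_{i-1}]$. Since $r^*$ is never discarded, the probability of not stopping is at most

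$$\mathbb E[Y_{t_q}]\le2^{q+1}(47/48)^{70(q+1)}<2^{-(q+1)}.$$

A union bound over $r^*$ gives a choice that works for all targets. □

**Theorem 16:** There is a polynomial time learner with advice, with outputs in $R$, such that every $r\in R$ has a teaching set of $O(\kappa(r))$ examples, each of length at most

$$\max\{\operatorname{sep}(2\kappa(r)),\,4\kappa(r)\}.$$

Conversely, let any learner have teaching sets for all members of $R$. If $\operatorname{sep}(k)>0$, then some $r$ with $\kappa(r)\le k$ needs an example of length at least $\operatorname{sep}(k)$.

**Proof:** Fix the functions of Lemma 15 once, and run the search for $L(r)$. At a level $q\ge\kappa(r)$ the sets $V_i$ are never empty. So the search stops at a level $q<2\kappa(r)$, after $O(\kappa(r))$ steps in total.

The teaching set contains every $w_i$. For every $r_i$ chosen at level $q$, it also contains the word $r_i10^q$, spelled with the first two letters of $\Sigma$. All words receive their correct labels. The stated bounds follow.

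The advice for input size $m$ consists of that of Lemma 14 and the functions $g_{q,i}$ for $q\le m$. The learner removes the suffix $10\cdots0$ from every example that has one. Let $D$ be the set of results that spell members of $R$ over $\Sigma$.

The learner performs the search with $V_i\cap D$ in place of $V_i$. For $w_i$ it takes the least example misclassified by $r_i$, and it outputs $r_i$ if there is none. A description $r'\in V_0$ lies in $V_i$ iff the least word on which $r'$ and $r_i$ differ is $w_i$. Lemma 14 decides this. The learner returns a fixed member of $R$ if $q$ exceeds $\|E\|$ or a level exceeds $t_q$ steps. Thus it always runs in polynomial time.

Suppose $E$ contains the teaching set. We show by induction that the learner repeats the teacher's search. If $V_{i-1}$ is empty, so is $V_{i-1}\cap D$. Otherwise its minimizer $r_i$ lies in $D$, and it remains the minimizer whatever the adversary adds. If $r_i$ is wrong, its least error $w_i$ lies in $E$, and no correct example shows a smaller error. If $r_i$ is right, no example contradicts it. Finally, the padding ensures that the last level is at most $\|E\|$.

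For the converse we use the argument of [7]. Take two inequivalent members with $\kappa\le k$ that agree on all words shorter than $\operatorname{sep}(k)$. If both had teaching sets consisting of such words, the union would be a sample of both languages. The learner's output on it would have to represent both. □

**Corollary 17:** The class $R$ has a polynomial time learner with advice and teaching sets of size polynomial in $\kappa$ iff $\operatorname{sep}$ is polynomially bounded. □

For all DPDAs, with $\kappa(r)=|r|$, Theorem 16 gives $O(|r|)$ examples. This is optimal up to a logarithmic factor, by the edge counting argument of [10]. Indeed, let $s=2^b$. Each subset of $\{0,1\}^b$ has a description of length $O(s\log s)$. If two subsets differ in one word, one of their teaching sets contains that word. There are $s2^{s-1}$ such pairs and $2^s$ subsets, so some teaching set has at least $s/2$ examples.

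For SDGs, with $\kappa$ the size plus the thickness, Lemma 4 applied to the disjoint union of two grammars gives $\operatorname{sep}(k)\le2k^2$. So, with advice, $O(\kappa)$ examples of length $O(\kappa^2)$ suffice.

## 6. A Lower Bound for Learning via Queries

A membership query asks whether a word is in the target. An equivalence query asks whether a hypothesis generates the target, and a superset query asks whether its language contains the target. A negative answer to either of the last two comes with a counterexample.

**Theorem 18:** For every $m\ge2$ there is a family of $2^m$ suSDGs over $4m+6$ letters, each with $O(m^3)$ rules and with all $n_a\le2$, for which the following holds. Every deterministic learner using these three queries with suSDG hypotheses, on some target in the family, either asks at least $(2^m-1)/m^2$ queries or submits a hypothesis with at least $2^m$ nonterminals. The counterexamples given until then have length $O(m^2)$.

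**Proof:** The letters are $c$, $e$, and $a_{i,j},b_{i,j}$ for $0\le i\le m$ and $j\in\{0,1\}$. Put $M=m(m+1)$. A word of length $M$ is *admissible* if, for each $k$, its $k$-th letter is $a_{i,0}$ or $a_{i,1}$ with $i=k\bmod(m+1)$. Let $\bar x$ be the reversal of $x$ with each $a_{i,j}$ replaced by $b_{i,j}$. Put

$$W=\{e,\ ce,\ ca_{0,0}e,\ ca_{0,1}e\}\cup\{ca_{i,0}a_{i,1}ee\mid1\le i\le m\},$$
$$L_*=W\cup\{x\bar xe\mid x\text{ is admissible}\}.$$

*Hypotheses.* Suppose an suSDG agrees with $L_*$ up to length $2M+1$. Applying (1) to $W$ gives $h(a_{0,j})=0$ and $h(a_{i,0})+h(a_{i,1})=1$ for $i\ge1$. Choose $t_i$ with $h(a_{i,t_i})\le0$.

There are $2^m$ admissible words that use only $a_{0,0}$, $a_{0,1}$ and the letters $a_{i,t_i}$. After each such word $x$, the derivation of $x\bar xe$ has $1+h(x)\le1$ nonterminals left, hence exactly one. These nonterminals are distinct, because $x'\bar xe\notin L_*$ for $x'\ne x$. So the grammar has at least $2^m$ nonterminals.

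*Targets.* For $s\in\{0,1\}^m$, call $a_{0,0}$, $a_{0,1}$ and the letters $a_{i,s_i}$ *flat*. Obtain $L_s$ from $L_*$ by deleting the words $x\bar xe$ in which $x$ has $m+1$ consecutive flat letters.

Any $m+1$ consecutive letters of $x$ are all flat for exactly one $s$. There are $m^2$ such windows, so each word of $L_*$ is missing from at most $m^2$ targets. The targets are distinct, because a word whose first half is entirely flat for $s$ is missing only from $L_s$.

A grammar for $L_s$ has nonterminals $\langle k,z\rangle$ and start symbol $S=\langle0,e\rangle$. For $k<M$ and a letter $y$ allowed at position $k+1$, take

$$\langle k,z\rangle\to y\,\langle k+1,\bar yz\rangle\quad\text{if $y$ is flat and }|z|\le m,$$
$$\langle k,z\rangle\to y\,\langle k+1,\bar y\rangle\langle M,z\rangle\quad\text{if $y$ is not flat.}$$

For a letter $d$, take $\langle M,d\rangle\to d$, and $\langle M,dz\rangle\to d\langle M,z\rangle$ for $z\ne\varepsilon$. Keep only the reachable nonterminals. After a prefix $x'$ of $x$, the second components of the remaining nonterminals spell $\overline{x'}e$. The first of them is one letter longer than the final flat run of $x'$. So these rules generate $L_s-W$.

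To generate $W$, add $S\to e\mid cC$, $C\to e\mid a_{0,0}F\mid a_{0,1}F$ and $F\to e$. If $s_i=0$, add $C\to a_{i,0}D_i$ and $D_i\to a_{i,1}FF$. If $s_i=1$, add $C\to a_{i,0}D_iF$ and $D_i\to a_{i,1}F$.

The grammar is stack uniform. The parameter is 1 for $c$, the flat letters and their barred copies. It is 2 for the other $a$-letters and 0 for all remaining letters. A word $z$ formed at position $k$ is determined by $k$, its length, and at most one letter $b_{0,j}$. Hence there are $O(m^3)$ rules.

*Answers.* Answer every query as though the target were $L_*$. A hypothesis with fewer than $2^m$ nonterminals differs from $L_*$ on a word of length at most $2M+1$, which answers an equivalence query. A positive answer to a superset query is correct for every $L_s$. A negative one returns a word of $L_*$.

Each answer is thus correct for all but at most $m^2$ targets. After fewer than $(2^m-1)/m^2$ queries, two different targets remain consistent with all answers. □

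The proof of [14, Theorem 19] finds a vector whose one-nonterminal grammar passes a superset query, and then uses it as the target's parameter vector. This is the step that fails. In our family, all $2^m$ vectors pass that query for every target. Theorem 18 does not contradict polynomial learnability over a fixed alphabet.

## 7. Conclusions

Teachability in polynomial examples holds for all simple deterministic grammars, with an efficient teacher and a canonical output. It also holds with stack uniform outputs, although query learning with stack uniform hypotheses takes exponential time. For deterministic pushdown automata and learners with advice, the length of shortest separating words is the only obstacle to teaching.

The results use different resources. Theorem 11 uses examples only as evidence about the language. Theorem 13 also conveys the parameter vector in one example. Theorem 16 conveys descriptions of intermediate hypotheses, as Definition 1 permits, and needs advice. We do not know whether the advice can be removed, or whether the teacher of Theorem 16 can be made efficient.
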